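\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}
\newcommand\Cp{\mathbf{C}}
\newcommand\D{\mathbf{D}}
\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}
\newcommand\dd{\mathbf{d}}
\newcommand\db{\overline{\mathbf{d}}}
\newcommand\ch{\mathcal{H}}
\newcommand\N{\mathbb{N}}
\newcommand\BT{\{0,1\}}
\newcommand\IS{\BT^\infty}
\newcommand\res{{\upharpoonright}}

\begin{document}
\title{Lowness for the Outlier Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outlier theorem says that a computable method for sampling $2^n$ different strings is likely to produce one whose randomness deficiency is about $n$. We determine which oracles can be given to the sampling method, but not to the deficiency, without spoiling the theorem. For the conditional probability bounded deficiency and a constant error, they are exactly the computable oracles. For the prefix deficiency and the error $\K(n)$, they are exactly the $K$-trivial oracles. For the conditional deficiency and all computable nondecreasing unbounded errors, they are the strongly jump traceable oracles if the method may fail to halt, and the oracles that compute only anti-complex sets if it must halt. We also show that Epstein's lower bound on the measure of outliers, taken uniformly over oracle programs for nonatomic measures, characterizes $K$-triviality. Without the uniformity, the bound holds for continuum many oracles.
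\end{abstract}

\section{Introduction}
A \emph{model} is a uniformly computable sequence $P$ of probability measures $P_n$ on strings. Among the lower semicomputable functions $t$ with $P_n\{x:t(x|n)\geq r\}\leq 1/r$ for all $n$ and $r>0$, one is largest up to a constant factor. Its logarithm is the deficiency $\db_n(x|P)$. Epstein's outlier theorem \cite{Eps21}, in the sharp form of \cite[Theorem B]{Eps22a}, says that a probabilistic algorithm that outputs $2^n$ different strings is likely to include one of deficiency at least $n-O(1)$. How much computability does this need? We give the algorithm an oracle $X\in\IS$ and leave the model and the deficiency unrelativized.

An \emph{$X$-sampler} is a probabilistic algorithm $A$ with oracle $X$ that, on input $2^n$, outputs a set of $2^n$ strings or runs forever. It is \emph{total} if it halts with probability 1 for each $n$. We say $A$ \emph{has $\db$-outliers of size $s(n)$} if for every model $P$ and $\varepsilon>0$ there is a $c$ such that, for all $n$,
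$$
\Pr\Big(A(2^n)\textrm{ halts and }\max_{x\in A(2^n)}\db_n(x|P)\leq s(n)-c\Big)\leq\varepsilon.
$$

\noindent\textbf{Theorem A.} \textit{Every $X$-sampler has $\db$-outliers of size $n$ if and only if $X$ is computable. The same is true if only total deterministic samplers are considered.}\\

The earlier work on incomputable sampling gives a sufficient condition. Epstein showed that finite mutual information with the halting sequence forces outliers, up to an error of $O(\log n)$. See \cite[Corollary 2]{Eps22a} for measures and \cite[Theorems 5 and 6]{Eps22b} for samples. Bienvenu and Porter \cite{BP16} showed that sequences of large sets of highly complex strings form deep $\Pi^0_1$ classes, so avoiding outliers by a wide margin at every $n$ requires a strong oracle. Our question concerns the other extreme, where the theorem holds at every $n$ with little or no loss. Here we obtain conditions that are both necessary and sufficient, and they turn out to be lowness notions from computability theory.

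\subsection{Prefix Deficiency}
The prefix deficiency is $\dd_n(x|P)=-\log P_n(x)-\K(x)$, where $\K$ is prefix complexity, and $\dd$-outliers are defined in the same way as $\db$-outliers. This deficiency is not given $n$, so the size to expect is $n-\K(n)$. An oracle $X$ is \emph{$K$-trivial} if its prefixes satisfy $\K(X\res m)\leq\K(m)+O(1)$.\\

\noindent\textbf{Theorem B.} \textit{Every $X$-sampler has $\dd$-outliers of size $n-\K(n)$ if and only if $X$ is $K$-trivial. The same is true if only total deterministic samplers are considered.}\\

The proof gives a statement with no probability in it. An oracle is $K$-trivial exactly when, whichever way it computes half of the strings of each length $n$, that half contains a string of prefix complexity at most $\K(n)+O(1)$.

\subsection{Slowly Growing Errors}
An \emph{order} is a computable nondecreasing unbounded function $\N\rightarrow\N$. An oracle $X$ is \emph{strongly jump traceable} \cite{FNS08} if, for every partial $X$-computable $\psi$ and every order $h\geq1$, one can enumerate from $m$ a list of at most $h(m)$ values that includes $\psi(m)$ when it is defined. A sequence $Z$ is \emph{anti-complex} \cite{FGSW13} if for every order $f$ the plain complexity of $Z\res f(m)$ is at most $m$ for almost all $m$.\\

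\noindent\textbf{Theorem C.} \textit{Every $X$-sampler has $\db$-outliers of size $n-h(n)$ for every order $h$ if and only if $X$ is strongly jump traceable. Every total $X$-sampler has them if and only if every $Z\leq_TX$ is anti-complex.}\\

The first class is countable \cite{DG12}, while the second has the size of the continuum. Thus the distinction between total and partial sampling, drawn in \cite[Section 4.4]{Eps22a}, changes the answer at this precision.

\subsection{Incomputable Measures}
For a computable probability measure $\mu$ on $\IS$, let $\D(\alpha|\mu)=\log\sup_j\m(\alpha\res j)/\mu(\alpha\res j)$, where $\m$ is algorithmic probability. By \cite[Theorem A]{Eps22a}, a computable nonatomic $\lambda$ gives the set $\{\alpha:\D(\alpha|\mu)>n\}$ measure at least $2^{-n-\K(n,\mu,\lambda)-O(1)}$. Let $\lambda^X_q$ be the probability measure computed by program $q$ with oracle $X$, if there is one. The oracle form of the bound is
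\begin{equation}\label{eq:tail}
\lambda^X_q\{\alpha:\D(\alpha|\mu)>n\}>2^{-n-\K(n,q)-c}\qquad\textrm{for all }n,
\end{equation}
required of all computable $\mu$ and all $q$ for which $\lambda_q^X$ exists and is nonatomic.\\

\noindent\textbf{Theorem D.} \textit{Inequality (\ref{eq:tail}) holds with $c$ depending only on $X$ and $\mu$ if and only if $X$ is $K$-trivial. If $c$ may also depend on $q$, it holds for all computably traceable $X$, of which there are continuum many, and it holds for a computably enumerable $X$ if and only if $X$ is $K$-trivial.}

\subsection{Other Results}
We also measure how far a finite advice string $\sigma$ of length $m$ can lower the largest deficiency in a sample consisting of half of the strings of one length. For one fixed partial sampler, the greatest decrease over all sample sizes equals the plain conditional complexity $\Cp(\sigma|m)$, up to an additive constant. For samplers that halt on all advice strings, it is at most $\log(m+1)+O(1)$, and one such sampler attains this for every incompressible $\sigma$. The proof of Theorem C shows that strong jump traceability only has to be checked on functions with computably bounded values.

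\section{Conventions}
The length of a string $x$ is $\|x\|$, and $\Gamma_x$ is the interval of its infinite extensions. We write $\mu(x)$ for $\mu(\Gamma_x)$. Logarithms are binary, $n$ is always a positive integer, and ``almost all'' numbers means all but finitely many. If $O$ is an enumerable set of strings or an effectively open set, then $O[s]$ is the finite or clopen part enumerated in $s$ steps. We use the coding theorem in this form: if $f\geq0$ is summable and lower semicomputable with oracle $X$, then $\K(x|X)\leq-\log f(x)+O(1)$. Two further theorems are needed.

\begin{thr}[Meyer, see \cite{Lov69}]\label{thr:meyer}
If $\Cp(X\res m|m)=O(1)$, then $X$ is computable.
\end{thr}
\begin{thr}[Nies and Hirschfeldt, see \cite{Nie05}]\label{thr:nies}
If $X$ is $K$-trivial, then $\K(x)\leq\K(x|X)+O(1)$ for all strings $x$.
\end{thr}

Let $S_n$ be uniformly enumerable sets of strings and let $s$ be a computable integer function. If $P_n(S_n)=O(2^{-s(n)})$, then a constant multiple of $2^{s(n)}[x\in S_n]$ is a test, where $[\cdot]$ is the indicator. Hence
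\begin{equation}\label{eq:test}
\db_n(x|P)\geq s(n)-O(1)\qquad\textrm{for }x\in S_n.
\end{equation}
In particular $\db_n(x|P)\geq-O(1)$ for all $x$.

All of our converse results about samplers use the single model $\Lambda$, where $\Lambda_n$ is uniform on $\BT^{n+1}$. The \emph{shortfall} of a nonempty $F\subseteq\BT^{n+1}$ is
$$\gamma_n(F)=n-\max_{x\in F}\db_n(x|\Lambda).$$
It is at least $-1$. For $k\in\N$, the sets $O_{n,k}=\{x\in\BT^{n+1}:\db_n(x|\Lambda)>n-k\}$ are uniformly enumerable, and
\begin{equation}\label{eq:O}
|O_{n,k}|\leq2^{k+1},\qquad\qquad\gamma_n(F)<k\iff F\cap O_{n,k}\neq\emptyset.
\end{equation}

\begin{dff}
A partial function $\psi$ from $\N$ to strings is \emph{traceable} if for every order $h$ we have $\Cp(\psi(m)|m)\leq h(m)$ for almost all $m$ in its domain. It is \emph{bounded} if $\|\psi(m)\|\leq\ell(m)$ for some total computable $\ell$.
\end{dff}
By padding with $10\dots0$, we may assume that a bounded $\psi$ has $\|\psi(m)\|=\ell(m)\geq1$. A member of an enumerable list is described by its position, and the strings $v$ with $\Cp(v|m)\leq h(m)$ form an enumerable list of size less than $2^{h(m)+1}$. So $X$ is strongly jump traceable exactly when all partial $X$-computable functions are traceable. Anti-complexity has a similar description, close to \cite[Proposition 3.4]{FGSW13}.

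\begin{prp}\label{prp:anti}
Every $Z\leq_TX$ is anti-complex if and only if every bounded total $X$-computable function is traceable.
\end{prp}
\begin{proof}
If $m\mapsto Z\res f(m)$ is traceable, then $\Cp(Z\res f(m))\leq m/2+O(\log m)\leq m$ for almost all $m$. Conversely, let $\psi$ be bounded, total and $X$-computable, and let $Z$ be the concatenation of its padded values. Given an order $h$, let $f(j)$ be the combined length of the values $\psi(m)$ with $h(m)\leq2j+1$. Given $m$, we can read $\psi(m)$ from $Z\res f(j)$, where $j=\lfloor h(m)/2\rfloor$. If $Z$ is anti-complex, this gives $\Cp(\psi(m)|m)\leq h(m)/2+O(1)$.
\end{proof}

\section{Hitting Sets}
In this section we prove that the conditions in Theorems A, B and C are sufficient. The first lemma is the construction of \cite[Lemma 1 and Section 4.4]{Eps22a}, carried out with an oracle.

\begin{lmm}\label{lmm:hit}
Let $A$ be an $X$-sampler, $P$ a model and $\varepsilon>0$. There are $b\in\N$ and partial $X$-computable functions $S_1,\dots,S_b$, total if $A$ is total, with the following properties. Each value $S_i(n)$ is a finite set with $P_n(S_i(n))<b2^{-n}$. If $S(n)$ is the union of those $S_i(n)$ that are defined, then $A(2^n)$ halts and misses $S(n)$ with probability at most $\varepsilon$.
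\end{lmm}
\begin{proof}
Choose $b$ with $1/(b+1)+3e^{-b/3}\leq\varepsilon$. Using $X$, enumerate the halting computations of $A(2^n)$ with their probabilities. Cut this stream into consecutive portions of mass $1/(b+1)$, dividing a computation between portions when necessary, and keep only the first $b$ portions. The halting mass outside the completed ones is at most $1/(b+1)$. If $A$ is total, all $b$ portions are completed in finite time.

When portion $i$ is completed, normalize it to a rational distribution $Q$ on finitely many sets of size $2^n$. Put each string of these sets into $S$ independently, with probability $\min\{1,(b/3)2^{-n}\}$. The expectation of $P_n(S)$ is at most $(b/3)2^{-n}$, and that of $Q\{F:F\cap S=\emptyset\}$ is at most $e^{-b/3}$. By Markov's inequality, some $S$ has $P_n(S)<b2^{-n}$ and $Q\{F:F\cap S=\emptyset\}<3e^{-b/3}$. Let $S_i(n)$ be the first such set found by a search. The probability of halting and missing $S(n)$ is at most $1/(b+1)+3e^{-b/3}$.
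\end{proof}

\begin{prp}\label{prp:pos}
Let $A$ be an $X$-sampler.
\begin{enumerate}
\item If $X$ is computable, then $A$ has $\db$-outliers of size $n$.
\item If $X$ is $K$-trivial, then $A$ has $\dd$-outliers of size $n-\K(n)$.
\item If $X$ is strongly jump traceable, or if $A$ is total and every $Z\leq_TX$ is anti-complex, then $A$ has $\db$-outliers of size $n-h(n)$ for every order $h$.
\end{enumerate}
\end{prp}
\begin{proof}
Fix $P$ and $\varepsilon$. It is enough to bound the deficiency from below on the sets $S(n)$ of Lemma \ref{lmm:hit}, which have $P_n(S(n))\leq b^22^{-n}$. Part 1 is Equation \ref{eq:test}.

For part 2, the function $x\mapsto\sum_n2^{n-\K(n)}P_n(x)[x\in S(n)]$ is lower semicomputable with oracle $X$ and has sum at most $b^2$. By the coding theorem and Theorem \ref{thr:nies}, each $x\in S(n)$ has
$$\K(x)\leq\K(n)-n-\log P_n(x)+O(1).$$

For part 3, compute finite sets $G_n$ with $P_n(G_n)>1-2^{-n}$. Let $\psi_i(n)$ be the characteristic string of $S_i(n)\cap G_n$ as a subset of $G_n$. The functions $\psi_i$ are bounded and partial $X$-computable, and they are total if $A$ is. So under either hypothesis they are traceable. Let $S'_n$ be the union of the complement of $G_n$ with all $S\subseteq G_n$ that have $P_n(S)<b2^{-n}$ and a characteristic string $v$ with $\Cp(v|n)\leq h(n)$. The sets $S'_n$ are uniformly enumerable, $P_n(S'_n)\leq(1+b2^{h(n)+1})2^{-n}$, and $S(n)\subseteq S'_n$ for almost all $n$. Equation \ref{eq:test} applies. The remaining $n$ are absorbed into the constant, as $\db$ is bounded below.
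\end{proof}

\section{Total Samplers}\label{sec:total}
For the converses we must recover information about the oracle from the fact that its samples contain outliers. One sample reveals little, since a few strings meet most sets of density $1/2$. We therefore encode each prefix of the oracle into many samples, in such a way that only boundedly many prefixes can have all of their samples hit. This is a disperser argument, related to the use of extractors for Kolmogorov complexity in \cite{FHPVW11}.

For $\ell\geq0$ and $r\geq1$, let $\Phi(\ell,r)$ be the set of all maps $\phi:\BT^\ell\rightarrow\BT^r\setminus\{0^r\}$. For $u\in\BT^r$ and $\|x\|\geq r$, let $u\cdot x$ be the inner product modulo 2 of $u$ and $x\res r$.

\begin{lmm}\label{lmm:disp}
Suppose each $\phi\in\Phi(\ell,r)$ is given a finite set $S_\phi$ of strings of length at least $r$, and the average of $|S_\phi|$ is less than $r/2$. Let $W$ be the set of $\sigma\in\BT^\ell$ such that, for every $\phi$, some $x\in S_\phi$ has $\phi(\sigma)\cdot x=1$. Then $|W|<4^r$.
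\end{lmm}
\begin{proof}
Assume $|W|\geq4^r$ and choose $\phi$ uniformly. A given nonzero $u$ lies outside $\phi(W)$ with probability at most $(1-2^{-r})^{4^r}\leq e^{-2^r}$. Since $2^re^{-2^r}<1/2$, more than half of the maps $\phi$ send $W$ onto $\BT^r\setminus\{0^r\}$. For such a $\phi$, no nonzero vector is orthogonal to all of $S_\phi$. So the $r$-bit prefixes of its members span $\BT^r$, and $|S_\phi|\geq r$. Then the average of $|S_\phi|$ exceeds $r/2$, a contradiction.
\end{proof}

Fix a computable $\ell:\N\rightarrow\N$. Split the positive integers computably into consecutive intervals $B_{m,r}$ of size $|\Phi(\ell(m),r)|$, for $m\geq0$ and $r\geq1$. We place $B_{m,r+1}$ somewhere after $B_{m,r}$, so $n\geq r$ for $n\in B_{m,r}$. Let $n\mapsto\phi_n$ be computable and map each $B_{m,r}$ bijectively onto $\Phi(\ell(m),r)$. For $n\in B_{m,r}$ and $\|\sigma\|=\ell(m)$, define
\begin{equation}\label{eq:F}
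F(n,\sigma)=\{x\in\BT^{n+1}:\phi_n(\sigma)\cdot x=1\}.
\end{equation}
This set has $2^n$ elements. If $\psi$ is partial $X$-computable with $\|\psi(m)\|=\ell(m)$, then
$$A_\psi(2^n)=F(n,\psi(m))\qquad\textrm{for }n\in B_{m,r}$$
is a deterministic $X$-sampler, and it is total if $\psi$ is.

\begin{lmm}\label{lmm:decode}
Let $k\in\N$, $r=2^{k+3}$ and $\|\sigma\|=\ell(m)$. If $\gamma_n(F(n,\sigma))<k$ for all $n\in B_{m,r}$, then $\Cp(\sigma|m)\leq2^{k+4}+O(1)$, with a constant independent of $k$, $m$ and $\sigma$.
\end{lmm}
\begin{proof}
Apply Lemma \ref{lmm:disp} with $S_{\phi_n}=O_{n,k}$. By Equation \ref{eq:O}, these sets have size at most $2^{k+1}<r/2$, and $\sigma\in W$. The set $W$ is enumerable from $m$ and $k$. Describe $\sigma$ by its position in the enumeration, written with exactly $2r=2^{k+4}$ bits. The length of this description determines $k$.
\end{proof}

\begin{thr}\label{thr:comp}
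If every total deterministic $X$-sampler has $\db$-outliers of size $n$, then $X$ is computable.
\end{thr}
\begin{proof}
Let $\ell(m)=m$ and $\psi(m)=X\res m$. Apply the hypothesis to $A_\psi$, with the model $\Lambda$ and $\varepsilon=1/2$. The sampler is deterministic, so there is a $k\in\N$ with $\gamma_n(A_\psi(2^n))<k$ for all $n$. By Lemma \ref{lmm:decode}, $\Cp(X\res m|m)=O(1)$, and Theorem \ref{thr:meyer} applies.
\end{proof}

\begin{thr}\label{thr:ktriv}
If every total deterministic $X$-sampler has $\dd$-outliers of size $n-\K(n)$, then $X$ is $K$-trivial.
\end{thr}
\begin{proof}
Use the same sampler and model. For $\|x\|=n+1$ we have $\dd_n(x|\Lambda)=n+1-\K(x)$. So there is a $c$ such that each $A_\psi(2^n)$ contains an $x$ with $\K(x)\leq\K(n)+c$. There are constants $c_1$ and $c_2$, independent of $m$ and $r$, with
\begin{align}
\label{eq:Kn}
\K(n)&\leq\K(m,r)+\log|B_{m,r}|+c_1\qquad\textrm{for }n\in B_{m,r},\\
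\label{eq:mass}
\sum\{2^{-\K(x)}:\|x\|-1\in B_{m,r}\}&\leq2^{-\K(m,r)+c_2}.
\end{align}
Equation \ref{eq:Kn} describes $n$ by its position in $B_{m,r}$. Equation \ref{eq:mass} is the coding theorem, as its left side is lower semicomputable and summable over $(m,r)$. Let
$$E_{m,r}=\{x:\|x\|-1\in B_{m,r},\ \K(x)\leq\K(m,r)+\log|B_{m,r}|+c+c_1\}.$$
By Equation \ref{eq:Kn}, this set meets $F(n,X\res m)$ for every $n\in B_{m,r}$. By Equation \ref{eq:mass}, $|E_{m,r}|\leq2^{c+c_1+c_2}|B_{m,r}|$.

Now fix $r>2^{c+c_1+c_2+1}$ and apply Lemma \ref{lmm:disp} with $S_{\phi_n}=E_{m,r}\cap\BT^{n+1}$. The resulting set $W$ contains $X\res m$ and has fewer than $4^r$ elements. A shortest program for $(m,r)$ supplies $m$, $r$ and $\K(m,r)$, from which we can enumerate $E_{m,r}$ and $W$. Since $r$ is fixed,
$$\K(X\res m)\leq\K(m,r)+2r+O(1)\leq\K(m)+O(1),$$
so $X$ is $K$-trivial.
\end{proof}

Together with Proposition \ref{prp:pos}, these prove Theorems A and B. The next lemma serves both halves of Theorem C.

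\begin{lmm}\label{lmm:order}
Let $\psi$ be bounded and partial $X$-computable. If $A_\psi$ has $\db$-outliers of size $n-f(n)$ for every order $f$, then $\psi$ is traceable.
\end{lmm}
\begin{proof}
Given an order $h$, choose an order $k$ with $2^{k(m)+4}\leq h(m)/2$ for almost all $m$. Write $B_m$ for $B_{m,r}$ with $r=2^{k(m)+3}$. Let $f(n)=\lfloor k(m)/2\rfloor$, where $m$ is least with $n\leq\max B_m$. Then $f$ is an order, and $f(n)\leq k(m)/2$ whenever $n\in B_m$.

By hypothesis there is a $c$ with $\gamma_n(A_\psi(2^n))<f(n)+c$ whenever $A_\psi(2^n)$ halts. So for all large $m$ in the domain of $\psi$, we have $\gamma_n(F(n,\psi(m)))<k(m)$ throughout $B_m$. Lemma \ref{lmm:decode} gives $\Cp(\psi(m)|m)\leq h(m)/2+O(1)$.
\end{proof}

\begin{thr}\label{thr:anti}
Every total $X$-sampler has $\db$-outliers of size $n-h(n)$ for every order $h$ if and only if every $Z\leq_TX$ is anti-complex.
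\end{thr}
\begin{proof}
Sufficiency is Proposition \ref{prp:pos}. For necessity, Lemma \ref{lmm:order} shows that all bounded total $X$-computable functions are traceable, and Proposition \ref{prp:anti} applies.
\end{proof}

\section{Partial Samplers}
\subsection{Strong Jump Traceability}
Lemma \ref{lmm:order} reaches only bounded functions, because the interval that encodes a value is allotted before the value is known. For partial functions this restriction can be removed. We compress a long value, then compress its description, and continue until the description fits the space allotted to the original argument.

\begin{lmm}\label{lmm:cascade}
If every bounded partial $X$-computable function is traceable, then $X$ is strongly jump traceable.
\end{lmm}
\begin{proof}
Let $\psi$ be partial $X$-computable and let $V$ be the machine that defines $\Cp(\cdot|\cdot)$. Number the pairs $m\leq j$ by $\langle m,j\rangle=j(j+1)/2+m$. We define a partial $X$-computable function $\theta$. If $\psi(m)$ is defined, let $L=\max\{m,\|\psi(m)\|\}$ and let $\theta\langle m,L\rangle$ be the string $1\psi(m)$. Then for $j=L-1,\dots,m$ in turn, search for a string $p$ with
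$$\|p\|\leq j,\qquad V(p\,|\,\langle m,j+1\rangle)=\theta\langle m,j+1\rangle,$$
and set $\theta\langle m,j\rangle=0p$ for the first $p$ found. If a search does not end, the remaining values stay undefined, as do those with $j>L$.

We have $\|\theta\langle m,j\rangle\|\leq j+1$, so $\theta$ is bounded and hence traceable. Let $h$ be any order with $h(j)\leq j/2$. The map $\langle m,j\rangle\mapsto h(j)$ is also an order. So there is a $j_0\geq1$ such that
\begin{equation}\label{eq:theta}
\Cp(\theta\langle m,j\rangle\,|\,\langle m,j\rangle)\leq h(j)
\end{equation}
whenever $j\geq j_0$ and the value is defined.

Let $m\geq j_0$ be in the domain of $\psi$. For $j\geq m$ we have $h(j+1)\leq j$, so Equation \ref{eq:theta} and downward induction show that all the searches succeed. Thus $\theta\langle m,m\rangle$ is defined. From it and $m$ we recover $\theta\langle m,m+1\rangle,\theta\langle m,m+2\rangle,\dots$ by running $V$, until we reach a value that starts with 1. That value is $1\psi(m)$. By Equation \ref{eq:theta} with $j=m$, we get $\Cp(\psi(m)|m)\leq h(m)+O(1)$. As $h$ can be arbitrarily slow, $\psi$ is traceable.
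\end{proof}

\begin{thr}\label{thr:sjt}
Every $X$-sampler has $\db$-outliers of size $n-h(n)$ for every order $h$ if and only if $X$ is strongly jump traceable.
\end{thr}
\begin{proof}
Sufficiency is Proposition \ref{prp:pos}. Necessity follows from Lemmas \ref{lmm:order} and \ref{lmm:cascade}.
\end{proof}

Theorems \ref{thr:anti} and \ref{thr:sjt} make up Theorem C.

\subsection{The Size of the Shortfall}
A partial sampler can wait. This lets the possible advice strings take turns, so that one new outlier cannot hit the samples of many of them at once. Testing a candidate many times before accepting it is familiar from the decanter and box promotion methods \cite{DHNS03,CDG08}. The next lemma is the form we need, here and in Section \ref{sec:meas}.

\begin{lmm}\label{lmm:turns}
Let $J$ be a set of $2^{m+1}$ numbers and let $\delta>0$ be rational. For $n\in J$, let $w_s(n)$ be a computable nondecreasing sequence of nonnegative rationals with finite limit $w(n)$. Uniformly in these data, there are a partial computable $g:\BT^m\times J\rightarrow\N$ and an enumerable $W\subseteq\BT^m$ such that
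\begin{enumerate}
\item[(a)] $2^m\delta|W|\leq\sum_{n\in J}w(n)$,
\item[(b)] for each $\sigma\in\BT^m\setminus W$ there is an $n\in J$ with $g(\sigma,n)$ defined and $w(n)-w_{g(\sigma,n)}(n)\leq\delta$.
\end{enumerate}
\end{lmm}
\begin{proof}
At any time each string holds at most one number of $J$, and each number is held by at most one string. Initially nothing is held. Stage $s$ has two steps.

First, a string $\sigma$ that holds $n$ releases it if $w_s(n)-w_{g(\sigma,n)}(n)>\delta$. A string that has released $2^m$ numbers enters $W$ and does nothing more.

Second, the strings outside $W$ that hold nothing act one after another. Each such $\sigma$ takes a free number $n$ that it has not held before, and we set $g(\sigma,n)=s$. There is such a number, since $\sigma$ has held fewer than $2^m$ numbers and the other strings hold fewer than $2^m$.

The periods in which a number $n$ is held do not overlap, so it is released at most $w(n)/\delta$ times. Each member of $W$ accounts for $2^m$ releases, which gives (a). A string outside $W$ eventually holds some number forever, which gives (b).
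\end{proof}

From now on, $J_{m,k}$ for $m,k\in\N$ is a computable partition of the positive integers into intervals, with $|J_{m,k}|=2^{m+1}$ and $\min J_{m,k}>k$.

A \emph{sampler with advice} consists of a total computable function $m(n)$ and a partial computable map $G(n,\sigma)$ on pairs with $\|\sigma\|=m(n)$, whose values are sets of $2^n$ strings of length $n+1$. Let $\gamma_G(\sigma)$ be the supremum of $\gamma_n(G(n,\sigma))$ over the $n$ for which $G(n,\sigma)$ is defined.

\begin{thr}\label{thr:size}
The following hold for all $m$ and $\sigma\in\BT^m$, with constants depending only on $G$.
\begin{enumerate}
\item Every sampler with advice has $\gamma_G(\sigma)\leq\Cp(\sigma|m)+O(1)$. There is one with $\gamma_G(\sigma)\geq\Cp(\sigma|m)-O(1)$.
\item Every sampler with advice that is defined on all its pairs has $\gamma_G(\sigma)\leq\log(m+1)+O(1)$. There is one such with $\gamma_G(\sigma)\geq\log(\Cp(\sigma|m)+1)-O(1)$.
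\end{enumerate}
\end{thr}
\begin{proof}
By counting programs, $2^{n-\Cp(x|n)}$ is a test for $\Lambda$. So $\gamma_n(F)\leq\min_{x\in F}\Cp(x|n)+O(1)$. The first element $x$ of $G(n,\sigma)$ has $\Cp(x|n)\leq\Cp(\sigma|m)+O(1)$, which gives the upper bound in part 1.

For the lower bound, apply Lemma \ref{lmm:turns} to each $J_{m,k}$, with $w_s(n)=|O_{n,k}[s]|$ and $\delta=1/2$. For $n\in J_{m,k}$, let $m(n)=m$ and let $G(n,\sigma)$ be the first $2^n$ strings of length $n+1$ outside $O_{n,k}[g(\sigma,n)]$. There are enough such strings because $2^{k+1}\leq2^n$. By (a), $|W|\leq2^{k+3}$. Writing positions with exactly $k+3$ bits shows that the members of $W$ have $\Cp(\sigma|m)\leq k+c_0$, for a constant $c_0\in\N$.

If $\Cp(\sigma|m)>c_0$, take $k=\Cp(\sigma|m)-c_0-1$. Then $\sigma\notin W$, so by (b) there is an $n$ with $O_{n,k}=O_{n,k}[g(\sigma,n)]$. For this $n$, $\gamma_n(G(n,\sigma))\geq k$. If $\Cp(\sigma|m)\leq c_0$, it is enough that $\sigma$ takes some number at the first stage, so that $\gamma_G(\sigma)\geq-1$.

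In part 2, all $2^m$ sets $G(n,\sigma)$ can be computed from $n$. In any collection of them, some string belongs to at least half. So greedy choice finds at most $m+1$ strings that together meet all the sets, and each has $\Cp(x|n)\leq\log(m+1)+O(1)$. For the lower bound, take the sets of Equation \ref{eq:F} with $\ell(m)=m$, and apply Lemma \ref{lmm:decode} with $k=\lfloor\gamma_F(\sigma)\rfloor+1$.
\end{proof}

The exponential gap between the two parts parallels the gap between the single and double exponential failure probabilities in \cite[Section 4]{Eps22a}. Here it appears for each individual incompressible string, with no random choice.

\section{Incomputable Measures}\label{sec:meas}
In this section we prove Theorem D. The coding of Section \ref{sec:total} does not carry over, because one small set can serve finitely many nonatomic measures at once. We use running times in its place. The first lemma is for the positive statements and the second is for the converses.

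\begin{lmm}\label{lmm:clopen}
Let $\mu$ be computable and let $Y$ be $K$-trivial. Suppose $Y$ enumerates pairs $(n_i,S_i)$, with $S_i$ clopen and $\sum_i2^{n_i}\mu(S_i)<\infty$. Then $\D(\alpha|\mu)\geq n_i-O(1)$ for all $i$ and $\alpha\in S_i$.
\end{lmm}
\begin{proof}
Write $S_i$ as a disjoint union of intervals $\Gamma_x$, and add $2^{n_i}\mu(x)$ to the weight of each such $x$. The weights are summable and lower semicomputable with oracle $Y$. By the coding theorem and Theorem \ref{thr:nies}, these strings have $\m(x)\geq2^{n_i-O(1)}\mu(x)$.
\end{proof}

Let $\nu$ be the uniform measure and let $U_n=\{\alpha:\D(\alpha|\nu)>n\}$. These sets are uniformly effectively open. Put $w_s(n)=2^n\nu(U_n[s])$ and $w(n)=2^n\nu(U_n)$. Since $\int2^{\D(\alpha|\nu)}d\nu\leq\sum_x\m(x)\leq1$, we have
$$\nu(U_n)\leq2^{-n},\qquad\qquad\sum_nw(n)\leq2.$$
Call a partial function $g$ \emph{early} if there is an $\eta>0$ such that
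$$w(n)-w_{g(n)}(n)\geq\eta2^{-\K(n)}$$
for almost all $n$ in its domain.

\begin{lmm}\label{lmm:early}
If every partial $X$-computable function is early, then $X$ is $K$-trivial. If $X$ is computably enumerable, it is enough that every total $X$-computable function is early.
\end{lmm}
\begin{proof}
Apply Lemma \ref{lmm:turns} to each $J_{m,k}$ with $\delta=2^{-k-m}$, obtaining $g_{m,k}$ and $W_{m,k}$. By (a),
$$\sum_{m,k}2^{-k}|W_{m,k}|\leq\sum_nw(n)\leq2.$$
So by the coding theorem, $\K(\sigma)\leq k+O(1)$ for $\sigma\in W_{m,k}$.

For $n\in J_{m,k}$, let $g(n)=g_{m,k}(X\res m,n)$. This function is partial $X$-computable, so it is early with some constant $\eta$. Let $a\geq1$ be an integer and $k=\K(m)+a$. A number $n\in J_{m,k}$ is described by a shortest program for $m$, the number $a$, and $m+1$ further bits. Hence
$$\K(n)\leq\K(m)+m+2\log a+O(1).$$
We can therefore fix $a$, independently of $m$, such that $\eta2^{-\K(n)}>2^{-k-m}$ on $J_{m,k}$. For almost all $m$, the conclusion of (b) is then false for $\sigma=X\res m$. So $X\res m\in W_{m,k}$, and $\K(X\res m)\leq\K(m)+a+O(1)$.

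Now let $X$ have a computable enumeration $X_s$, and let $g(n)$ be the least $s$ with $X_s\res n=X\res n$. This function is total and $X$-computable. For all $n$ and $s$, add $w_{s+1}(n)-w_s(n)$ to the weight of the string $X_s\res n$. The total weight is at most 2, and $X\res n$ receives at least $w(n)-w_{g(n)}(n)$. If $g$ is early, the coding theorem gives $\K(X\res n)\leq\K(n)+O(1)$.
\end{proof}

\begin{thr}\label{thr:unif}
Inequality (\ref{eq:tail}) holds with $c$ depending only on $X$ and $\mu$ if and only if $X$ is $K$-trivial.
\end{thr}
\begin{proof}
Let $X$ be $K$-trivial. For each program $p$ on which the universal prefix machine outputs a pair $(n,q)$, put $r=n+\|p\|$. Using $X$, search for a clopen set $S_p$ with $\mu(S_p)<2^{-r}$ and $\lambda_q^X(S_p)>2^{-r-2}$. If $q$ does not compute a measure, the search may or may not end, but any set it returns satisfies the first inequality.

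If $\lambda_q^X$ is a nonatomic measure, the search ends. Indeed, by compactness the largest $\lambda_q^X$-measure of an interval $\Gamma_x$ with $\|x\|=j$ tends to 0 as $j$ grows. So the space can be cut into $2^{r+1}$ clopen sets of $\lambda^X_q$-measure greater than $2^{-r-2}$, and one of them has $\mu$-measure at most $2^{-r-1}$.

By the Kraft inequality, Lemma \ref{lmm:clopen} applies to the pairs $(n,S_p)$. Taking $p$ shortest, we get
$$\lambda_q^X\{\alpha:\D(\alpha|\mu)\geq n-c_0\}>2^{-n-\K(n,q)-2},$$
where the integer $c_0$ depends only on $X$ and $\mu$. Replacing $n$ by $n+c_0+1$ gives (\ref{eq:tail}).

Conversely, assume (\ref{eq:tail}) for $\mu=\nu$ with a single $c$, and let $g$ be partial $X$-computable. Let $q_n$ be the oracle program that waits for $g(n)$ and then computes $\nu$ conditioned on the complement of $U_n[g(n)]$. Then $\K(n,q_n)\leq\K(n)+O(1)$. If $g(n)$ is defined, that complement has measure at least $1/2$ and $\lambda^X_{q_n}$ is nonatomic. So
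\begin{equation}\label{eq:late}
2^{-n-\K(n)-O(1)}<\lambda^X_{q_n}(U_n)\leq2\nu(U_n\setminus U_n[g(n)])=2^{1-n}\big(w(n)-w_{g(n)}(n)\big).
\end{equation}
Thus $g$ is early, and Lemma \ref{lmm:early} applies.
\end{proof}

An oracle $X$ is \emph{computably traceable} if for every total $X$-computable $f$ one can compute from $r$ a complete list of at most $r+1$ values that includes $f(r)$. Terwijn and Zambella showed that there are continuum many such oracles \cite{TZ01}.

\begin{thr}\label{thr:nonunif}
Allow $c$ in (\ref{eq:tail}) to depend also on $q$. Then the inequality holds for every computably traceable $X$. For computably enumerable $X$, it holds if and only if $X$ is $K$-trivial.
\end{thr}
\begin{proof}
Let $X$ be computably traceable and let $\lambda=\lambda^X_q$ be nonatomic. Put $\eta_r=2^{-r-6}/(r+1)$. From $r$, the oracle computes a length at which all strings $x$ have $\lambda(x)<\eta_r$. Tracing this function and taking the largest listed value gives a computable length $\ell(r)$ with the same property. Call $a:\BT^{\ell(r)}\rightarrow\mathbb{Q}\cap[0,\eta_r]$ a \emph{table} if $1/2\leq\sum_xa(x)\leq1$. The oracle computes a table with $a(x)\leq\lambda(x)$ for all $x$. Tracing again, we compute a list of at most $r+1$ tables that includes this one.

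Put each string of length $\ell(r)$ into $S$ independently with probability $p=2^{-r}$. For each listed table, $a(S)$ has mean at least $p/2$ and variance at most $p\eta_r$. By Chebyshev's inequality,
$$\Pr(a(S)\leq p/4)\leq16\eta_r/p=\frac1{4(r+1)}.$$
By Markov's inequality, $\Pr(\mu(S)\geq2p)\leq1/2$. So some $S$ avoids all of these events, and a search finds one without the oracle. The corresponding clopen set $S_r$ has $\mu(S_r)<2^{1-r}$ and $\lambda(S_r)>2^{-r-2}$.

The pairs $(n,S_{n+j})$ with $j\geq\K(n)$ are enumerable, and $\sum_n\sum_{j\geq\K(n)}2^n\mu(S_{n+j})\leq4$. By Lemma \ref{lmm:clopen} with a computable $Y$, we get $\lambda\{\alpha:\D(\alpha|\mu)\geq n-O(1)\}>2^{-n-\K(n)-2}$. Shifting $n$ by a constant gives (\ref{eq:tail}).

Now let $X$ be computably enumerable. If it is $K$-trivial, Theorem \ref{thr:unif} applies. For the converse, let $g$ be total and $X$-computable, and let $V=\bigcup_{n\geq2}U_n[g(n)]$. Then $\nu(V)\leq1/2$. The terms with $n>N$ contribute at most $2^{-N}$, so $\nu(V\cap\Gamma_x)$ is $X$-computable uniformly in $x$. Hence $\nu$ conditioned on the complement of $V$ is an $X$-computable nonatomic measure. This single measure can replace $\lambda^X_{q_n}$ in Equation \ref{eq:late} for all $n\geq2$. So $g$ is early, and Lemma \ref{lmm:early} applies.
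\end{proof}

Theorems \ref{thr:unif} and \ref{thr:nonunif} make up Theorem D.

\section{Discussion}
The sufficient condition of \cite{Eps22a,Eps22b} uses Levin's mutual information with the halting sequence $\ch$,
$$\I(X:\ch)=\log\sum_{x,y}\m(x|X)\m(y|\ch)2^{\K(x)+\K(y)-\K(x,y)}.$$
It is finite for a set of $X$ of measure one \cite[Theorem 1]{Eps22a}. A Martin-L\"of random sequence is neither $K$-trivial nor anti-complex. So finite information does not give any of the error terms in Theorems A, B and C.

It is not necessary for a small error either. Suppose $\I(X:\ch)<\infty$ and let $x$ be the first $j$ bits of Chaitin's $\Omega$. The term with $y=x$ gives $\K(x|X)\geq\K(x)-\K(x|\ch)-O(1)$. The series $\sum_j2^{j-\K(\Omega\res j)}$ converges \cite{MY08}, and $\ch$ computes both its terms and $\Omega$. So $\K(x|\ch)\leq\K(x)-j+O(1)$, and $\Omega$ is random relative to $X$. By a theorem of Miller and Nies \cite[Section 8.1]{Nie09}, such an $X$ is computable or computes a function with no computable upper bound. Thus every incomputable computably traceable oracle has infinite information with $\ch$. These oracles compute only anti-complex sets, so their total samplers obey the outlier theorem up to every order. Their nonatomic measures obey the sharp bound of Theorem \ref{thr:nonunif}.

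Our converses give failures at infinitely many sample sizes, and the shortfall may grow very slowly. We do not characterize the oracles for a fixed large error such as $O(\log n)$. We also leave open the exact class in Theorem \ref{thr:nonunif} beyond the computably enumerable oracles. In particular, we do not know whether every limit computable member of that class is $K$-trivial.

\end{document}
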